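# On a Polynomial Constraint in $\mathbb R^7$ That Has a Nondegenerate Lipschitz Penalty but No Definable or DC One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nistri and Quincampoix studied a penalty dynamics for minimization over a compact set $S=\{V\le 0\}$. They assumed that $V$ is locally Lipschitz and nondegenerate, in the sense that its generalized gradient stays away from zero at the infeasible points near $S$. For every $n\ge7$, we construct a compact set in $\mathbb R^n$, given by one polynomial inequality and with a single singular boundary point, for which such a $V$ exists but cannot be semialgebraic, definable in an o-minimal structure, or a difference of convex functions. With an oscillating penalty, nearby trajectories reach the set in a time linear in their initial distance. With any penalty from the classes above, this estimate fails, already for the zero objective. The obstruction is a Whitehead torsion.

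**Key Words.** Exact penalties, differential inclusions, semialgebraic sets, DC functions, Whitehead torsion.

## 1. Introduction

The purpose of this paper is to show that a nondegenerate penalty for a polynomial constraint may be forced to oscillate. Let $S\subset\mathbb R^n$ be nonempty and compact. By a *penalty* for $S$ we mean a locally Lipschitz function $V:\mathbb R^n\to\mathbb R$ with $S=\{V\le0\}$. To minimize a locally Lipschitz function $\phi$ over $S$, Nistri and Quincampoix (Ref. 1) considered the inclusion

$$\dot x\in\begin{cases}-\partial\phi(x)-\sigma\partial V(x),&x\notin S,\\ -\partial\phi(x)-[0,\sigma]\partial V(x),&x\in\partial S,\\ -\partial\phi(x),&x\in\operatorname{int}(S),\end{cases}\tag{1}$$

where $\partial$ is the Clarke generalized gradient and $\sigma>0$; see also Ref. 2. With $B$ the closed unit ball, their standing assumption is the following.

**(H1)** There are $R,m>0$ such that $\|v\|\ge m$ whenever $x\in(S+RB)\setminus S$ and $v\in\partial V(x)$.

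Its role is to make $S$ invariant and attainable in a time linear in the initial distance, for large $\sigma$. The argument needs a chain rule along trajectories. Such a rule holds for differences of convex (DC) functions and for functions definable in an o-minimal structure (Ref. 3), but not for all Lipschitz functions (Ref. 4). One would therefore like to choose $V$ in one of these classes, at least when $S$ is semialgebraic.

The Appendix of Ref. 1 asks how (H1) depends on the choice of $V$. In several cases, $V$ can be replaced by $\operatorname{dist}(\cdot,S)$, which is semialgebraic if $S$ is. This is so if $S$ is epiLipschitz (Ref. 5), if (H1) holds for a semiconvex $V$ (Ref. 6), and if $n=2$ and (H1) holds for a DC function (Ref. 7). The sets having a DC penalty with (H1) are the compact WDC sets of Ref. 8. Pokorný, Rataj, and Zajíček (Ref. 9) gave a fractal set which satisfies (H1), and they proved that the boundary of a compact WDC set is covered by finitely many DC surfaces. Thus, a rough boundary can exclude DC penalties. This leaves open the case of polynomial constraints. In some related problems, a Lipschitz solution with definable data can always be replaced by a definable one (Ref. 10).

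Let $\mathcal T$ be the smallest vector space of functions on $\mathbb R^n$ which is closed under pointwise maximum and contains:

- the convex functions;
- the $C^1$ functions;
- the locally Lipschitz functions definable in some o-minimal structure on the real field (Ref. 11), in particular the semialgebraic ones.

For every $n\ge7$, we construct a compact set $S=\{Q\le0\}$, where $Q$ is a polynomial with $\nabla Q\neq0$ on $\partial S\setminus\{0\}$, such that:

(a) some penalty for $S$, smooth outside the origin, satisfies (H1), and with it $S$ is invariant and is reached in linear time for large $\sigma$;

(b) no penalty $V\in\mathcal T$ satisfies (H1), and for $\phi=0$ no choice of $V\in\mathcal T$ and $\sigma$ gives a linear bound on the reaching time.

So, restricting the theory of Ref. 1 to $\mathcal T$ loses polynomial constraints which it otherwise covers, and the loss affects the conclusion as well as the hypothesis. We obtain no bound on the degree of $Q$, and we do not settle the dimensions $n\le6$.

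At distance $z$ from the origin along an axis, and at scale $z^2$, the complement of our set looks like a cylinder $D\times\mathbb R$. The set $D$, completed at infinity, is an $h$-cobordism with nonzero torsion. The torsion vanishes after multiplication by a circle, which yields a penalty oscillating like $z^2\sin(1/z)$. A function in $\mathcal T$ cannot oscillate in this way, and for it the torsion survives.

The use of torsion to separate tame from general constructions goes back to Milnor (Ref. 12), and King applied $h$-cobordisms to real polynomial singularities (Ref. 13). The closest statement we know is due to Koike, Loi, Paunescu, and Shiota (Ref. 14): two polyhedral germs can be bi-Lipschitz equivalent without being definably homeomorphic. These results concern equivalences between two given objects. Here, all the functions in $\mathcal T$ which define one set must be excluded.

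Section 2 contains the construction and the proof of (a), and Section 3 the proof of (b). The Appendix (Section 4) states the topological theorems that we use and proves two auxiliary results. It also shows that the phenomenon cannot occur if some penalty satisfies (H1) with Lipschitz constant less than $\sqrt2\,m$. No result of Ref. 1 is used in the proofs.

## 2. Construction of a Set $S$ Satisfying (H1)

Fix $n\ge7$, put $N=n-1$, and write $x=(\xi,z)\in\mathbb R^N\times\mathbb R$. This section is devoted to the following statement.

**Theorem 2.1.** There is a polynomial $Q$ with rational coefficients, given by (5) below, for which $S=\{Q\le0\}$ has these properties:

(i) $S$ is compact, $S=\overline{\operatorname{int}(S)}$, $0\in\partial S$, and $\nabla Q\ne0$ on $\partial S\setminus\{0\}$;

(ii) $S$ has a penalty $V_*$, of class $C^\infty$ on $\mathbb R^n\setminus\{0\}$, which satisfies (H1);

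(iii) for $V=V_*$, any locally Lipschitz $\phi$, and all large $\sigma$, the set $S$ is invariant for (1), and there is $\lambda>0$ such that every trajectory starting from a point $x_0$ near $S$ reaches $S$ by the time $\lambda\operatorname{dist}(x_0,S)$.

The proof rests on two lemmas. The notion of a simple map and the facts (F1)–(F4) are recalled in the Appendix. Let

$$\Sigma=\{(\xi,w)\in\mathbb R^N\times\mathbb R:\|\xi\|^2+w^2=1,\ w\ge0\},$$

and identify its equator $\Sigma_0$ with the unit sphere of $\mathbb R^N$.

**Lemma 2.1.** There is a homogeneous polynomial $P(\xi,w)$, of even degree $2d$ and with rational coefficients, such that the sets

$$X_0=\Sigma\cap\{P\ge0\},\qquad U=X_0\cap\Sigma_0,\qquad Z=\Sigma\cap\{P=0\}$$

are nonempty and:

(P1) $0$ is a regular value of the restrictions of $P$ to the unit sphere and to $\Sigma_0$;

(P2) the inclusions $U\to X_0$ and $Z\to X_0$ are homotopy equivalences;

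(P3) the inclusion $U\to X_0$ is not simple.

**Proof.** Since $\dim\Sigma_0\ge5$, a finite connected 2-complex with fundamental group $\mathbb Z/5$ embeds in $\Sigma_0\cap\{\xi_1>0\}$. Let $M$ be a smooth regular neighborhood of it in that set. By (F1), there is an $h$-cobordism $(W;M,M')$ with nonzero torsion which forms, together with its inverse, the product $M\times[0,1]$. Embed this product in $\Sigma$ by $(u,t)\mapsto(u\cos t,\sin t)$, and round the corner of $W$ along $\partial M'$.

Near the equator, $W$ coincides with $M\times[0,1]$. Hence, the union $\Delta$ of the four images of $W$ under $(\xi,w)\mapsto(\pm\xi,\pm w)$ is a smooth compact domain in the sphere, and $\partial\Delta$ is transversal to $\Sigma_0$. The set $\Delta\cap\Sigma$ consists of two disjoint copies of $W$. Each copy meets $\Sigma_0$ in $M$, and it meets $\partial\Delta$ in $M'$ with a collar attached. Thus, by (F3), properties (P1)–(P3) hold for a smooth even defining function $P_0$ of $\Delta=\{P_0\ge0\}$ having $0$ as a regular value.

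Approximate $P_0$ in the $C^1$ norm by an even polynomial $P$ with rational coefficients. Make $P$ homogeneous by multiplying its terms by powers of $\|\xi\|^2+w^2$. If the approximation is close, (P1) holds for $(1-t)P_0+tP$, for all $t\in[0,1]$. The isotopy lemma then gives a diffeomorphism of the sphere which preserves $\Sigma$ and carries $\Delta$ onto $\{P\ge0\}$. □

Define

$$p(\xi,w)=\frac{P(\xi,w)}{\|(\xi,w)\|^{2d-1}},\qquad f(y)=p(y,1),\qquad D=\{y\in\mathbb R^N:f(y)\ge0\}.$$

The function $p$, with $p(0)=0$, is positively homogeneous of degree one. Let $L$ be its Lipschitz constant. The map

$$\iota(y)=(y,1)/\|(y,1)\|$$

identifies $\mathbb R^N$ with $\Sigma\setminus\Sigma_0$ and $D$ with $X_0\setminus U$. We have $\nabla f=(\nabla_\xi p)\circ\iota$. The Euler identity and (P1) give

$$\nabla_\xi p\ne0\quad\text{on }\Sigma_0\cup Z.\tag{2}$$

Moreover,

$$\langle y,\nabla f(y)\rangle\ge f(y)-L,\qquad |f(y)-p(y,0)|\le L.\tag{3}$$

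**Lemma 2.2.** Let $\mathbb T=\mathbb R/\mathbb Z$. There is a smooth function $h$ on $\mathbb R^N\times\mathbb T$, with compact support in $\{f>0\}\times\mathbb T$, such that

$$F(y,\theta)=f(y)+h(y,\theta)\tag{4}$$

is positive on $\{f>0\}\times\mathbb T$ and has no critical point in $D\times\mathbb T$.

**Proof.** Put $c=L+1$ and $E_\infty=\{0\le f\le c\}$. By (2) and (3), $f$ has no critical point in $\{f=0\}\cup\{f\ge c\}$. By (3), the ray from the origin with direction $u$ meets $\{f\ge c\}$ exactly when $u\in U\setminus Z$. In that case, it enters this set transversally and never leaves it. So $\{f=c\}$ is a radial graph over $U\setminus Z$, and $E_\infty$ is a deformation retract of $D$.

The inclusions $X_0\setminus U\to X_0$, $Z\setminus U\to Z$, and $U\setminus Z\to U$ are homotopy equivalences, because only boundary faces of manifolds are removed. The restriction of $\iota$ to $\{f=c\}$ is homotopic in $X_0$, along rays, to a homeomorphism onto $U\setminus Z$. It follows from (P2) that the inclusions of $\{f=0\}$ and $\{f=c\}$ in $E_\infty$ are homotopy equivalences.

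As $\|y\|\to\infty$ in $E_\infty$, the point $\iota(y)$ approaches $Z\cap\Sigma_0$, where $\nabla_\xi p$ is nonzero and orthogonal to $\xi$. Hence, for large $R_0$, the map

$$(f,\|\cdot\|):E_\infty\cap\{\|y\|\ge R_0\}\to[0,c]\times[R_0,\infty)$$

is a proper submersion, and so a trivial fibration. Therefore, $E=E_\infty\cap R_0B$ is a compact $h$-cobordism between its parts $\{f=0\}$ and $\{f=c\}$. Its lateral boundary is a product with second coordinate $f$.

By (F2), we may identify $E\times\mathbb T$ with a product $A\times[0,c]$ in such a way that $f(a,t)=t$ on the whole boundary. Then $\partial_tf>0$ near that boundary. Take a smooth cutoff $\chi(t)$, equal to $1$ near $\{0,c\}$ and supported in a small neighborhood of this set. Put

$$F_1(a,t)=\int_0^t\big[\chi(s)\,\partial_tf(a,s)+(1-\chi(s))\,k(a)\big]\,ds,$$

where $k(a)$ is determined by $F_1(a,c)=c$. If the support of $\chi$ is small enough, then $k>0$ and $\partial_tF_1>0$. Also, $F_1=f$ for $t$ near $0$ or $c$.

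Now take a cutoff $\beta(a)$, equal to $1$ near $\partial A$ and supported where $\partial_tf(a,\cdot)>0$ on $[0,c]$. The function $F=\beta f+(1-\beta)F_1$ satisfies $\partial_tF>0$ and equals $f$ near the boundary of $E\times\mathbb T$. Extend it by $f$. □

**Proof of Theorem 2.1.** Put $r=(\|\xi\|^2+z^4)^{1/2}$ and

$$Q(\xi,z)=P(\xi,z^2)+(\|\xi\|^2+z^4)^{d+1}.\tag{5}$$

For $x\ne0$, we have

$$Q=r^{2d}\big(P(\omega)+r^2\big),\qquad\omega=(\xi,z^2)/r\in\Sigma.$$

The dilation $(\xi,z)\mapsto(t^2\xi,tz)$ fixes $\omega$ and multiplies $r$ by $t^2$. So, at each zero $x\ne0$ of $Q$, the derivative of $Q$ along this dilation is positive. Since $P$ is bounded and takes both signs on $\Sigma$, (i) follows.

Define

$$V_*(\xi,z)=p(\xi,z^2)+r^3+z^2h(\xi/z^2,1/z),\tag{6}$$

where the last term is $0$ for $z=0$. This term is supported in $\{\|\xi\|\le R_0z^2\}$. Hence, $V_*$ is continuous, and it is smooth outside the origin. At the nonzero points of the support of this term, $Q>0$ and $V_*=z^2F+r^3>0$. At the other nonzero points, $V_*=Q/r^{2d-1}$. Thus $S=\{V_*\le0\}$, and $\nabla V_*\ne0$ on $\partial S\setminus\{0\}$.

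Since $h$ has compact support, differentiation gives, as $x\to0$,

$$\nabla V_*(x)=\begin{cases}(\nabla_yF,-\partial_\theta F)(\xi/z^2,1/z)+o(1),&z\ne0,\\ (\nabla_\xi p(\omega),0)+o(1),&z=0.\end{cases}\tag{7}$$

This is bounded, so $V_*$ is locally Lipschitz.

By (2), there is a compact neighborhood $\mathcal N$ of $\Sigma_0\cup Z$ in $\Sigma$ on which $\nabla_\xi p\ne0$, and such that $\iota^{-1}(\mathcal N)\times\mathbb T$ misses the support of $h$. If $\omega\in\mathcal N$, the leading term in (7) is $(\nabla_\xi p(\omega),0)$. If $x\notin S$ is small and $\omega\notin\mathcal N$, then $P(\omega)>-r^2$ forces $\omega\in X_0$. In that case, $\xi/z^2=\iota^{-1}(\omega)$ lies in a fixed compact subset of $D$, over which $\nabla F\ne0$. So $\|\nabla V_*\|$ has a positive lower bound at the infeasible points near $0$. The compactness of $\partial S$ now gives (ii).

Finally, let $l_\phi$ bound $\partial\phi$ on $S+RB$, and let $\sigma>l_\phi/m$. Along a solution of (1) in $(S+RB)\setminus S$, the ordinary chain rule gives

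$$\frac{d}{dt}V_*(x(t))\le-\|\nabla V_*\|\,\big(\sigma\|\nabla V_*\|-l_\phi\big)\le-m(\sigma m-l_\phi)$$

for a.a. $t$. As $V_*$ is coercive, $\{V_*<\alpha\}\subset S+RB$ for small $\alpha>0$. As $V_*$ is locally Lipschitz, (iii) follows. □

## 3. Failure of Linear Reaching Time for Penalties in $\mathcal T$

In this section, $S$ is the set defined by (5). Our main result is the following.

**Theorem 3.1.** Let $V$ be a penalty for $S$ which coincides near the origin with a function in $\mathcal T$. Then:

(C1) for $\phi=0$, any $\sigma>0$, and any integer $j\ge1$, there is a solution $x:[0,T]\to(1/j)B\setminus S$ of (1) with $\sigma T>j\operatorname{dist}(x(0),S)$;

(C2) there are $x_j\notin S$ and $v_j\in\partial V(x_j)$ with $x_j\to0$ and $v_j\to0$; in particular, (H1) fails.

Call a solution of $\dot x\in-\partial V(x)$ *dissipative* if

$$V(x(s))-V(x(t))\ge\int_s^t\|\dot x\|^2,\qquad\text{for }s\le t.$$

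Let $g_k$ be mollifications of $V$ with radii tending to zero. Any uniformly bounded sequence of solutions of $\dot x=-\nabla g_k(x)$ on $[0,T]$ has a subsequence converging uniformly to a dissipative solution. This follows from the convergence theorem for differential inclusions (Ref. 15) and the weak lower semicontinuity of the $L^2$ norm. It holds for every locally Lipschitz $V$.

We shall show that the following condition leads to a contradiction.

**(L)** There are $\lambda,\varrho>0$ such that every dissipative solution $x:[0,T]\to\varrho B\setminus S$ satisfies $T\le\lambda\operatorname{dist}(x(0),S)$.

In the next three lemmas, we assume (L) and the hypotheses of Theorem 3.1. We denote by $l$ a Lipschitz constant of $V$ on $2\varrho B$.

Let $x_0\notin S$ be close to $0$, and let $d_0=\operatorname{dist}(x_0,S)$. A dissipative solution from $x_0$ has speed at most $l$, so by (L) it first meets $S$ at a time $T\le\lambda d_0$. The Schwarz inequality gives $d_0^2\le T\,V(x_0)$. After decreasing $\varrho$, we thus have

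$$V(x)\ge\operatorname{dist}(x,S)/\lambda\quad\text{on }\varrho B\setminus S.\tag{8}$$

Consequently, the solutions considered in (L) satisfy

$$T\le\lambda^2V(x(0)).\tag{9}$$

**Lemma 3.1.** There are $t_i\downarrow0$ and a Lipschitz function $G:\mathbb R^N\to\mathbb R$, with $\{G>0\}=\{f>0\}$, such that

$$V_i(y,s):=t_i^{-2}\,V(t_i^2y,\;t_i+t_i^2s)\to G(y)$$

locally uniformly. The limit $G_\infty(y)=\lim_{c\to\infty}G(cy)/c$ exists locally uniformly. Moreover, $G\ge0$ on $D$, $G_\infty\ge0$ on $U$, and $G_\infty\le0$ on $\Sigma_0\setminus U$.

**Proof.** As $t\downarrow0$, we have $t^{-4d}Q(t^2y,t+t^2s)\to P(y,1)$ locally uniformly. So, for any sequence $t_i\downarrow0$, a compact subset of $\{f>0\}\times\mathbb R$ lies eventually in $\{V_i>0\}$. Likewise, a compact subset of $\{f<0\}\times\mathbb R$ lies eventually in $\{V_i\le0\}$. The $V_i$ are eventually $l$-Lipschitz on each ball, so the numbers $V_i(0,0)$ are bounded.

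By Proposition 4.1, a subsequence converges to a function $G(y)+as$ for which $G_\infty$ exists pointwise, and hence locally uniformly. This function is nonnegative on $\{f>0\}\times\mathbb R$, which forces $a=0$. By (8), $G>0$ on $\{f>0\}$. Also, $G\le0$ on the closure of $\{f<0\}$, which is $\{f\le0\}$. The last assertions follow from (3) and continuity. □

For $c\ge0$, put

$$D_c=\{y\in D:G(y)\ge c\},\qquad\delta_c(y)=\max(c-G(y),0).$$

**Lemma 3.2.** Let $A\subset D$ be compact and let $c,\varepsilon>0$. There is a continuous map $H:A\times[0,1]\to D$ such that

$$H(y,0)=y,\qquad G(H(y,1))>c,\qquad G(H(y,t))\ge G(y)-\varepsilon,$$

$$\|H(y,t)-y\|\le2\lambda\sqrt{c\,\delta_c(y)}+\varepsilon.$$

**Proof.** Since $0$ is a regular value of $f$, an arbitrarily short homotopy in $D$ moves $A$ into $\{f>0\}$. As $G$ and $\sqrt{\delta_c}$ are uniformly continuous, we may assume that $\min_AG>0$.

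Put $T=3\lambda^2c$, and choose $\eta>0$ with

$$4\eta<\min\big(c,\varepsilon,\min\nolimits_AG\big),\qquad15\lambda^2c\,\eta\le\varepsilon^2.$$

Let $\mathcal B$ be a ball containing the $(lT+1)$-neighborhood of $A\times\{0\}$. Fix $i$ so large that $|V_i-G|\le\eta$ on $\mathcal B$ and the change of variables of Lemma 3.1 sends $\mathcal B$ into $\varrho B$. Inequality (9) is unchanged when space, time, and $V$ are all divided by $t_i^2$. So it holds for the dissipative solutions associated with $V_i$ in $\mathcal B\cap\{V_i>0\}$.

Let $g_k$ be mollifications of $V_i$. For $y\in A$, let $\gamma_k(y,\cdot)$ solve

$$\dot\gamma=\nabla g_k(\gamma),\qquad\gamma(0)=(y,0).$$

We claim that, for large $k$,

$$g_k(\gamma_k(y,T))>2c,\qquad\text{for all }y\in A.\tag{10}$$

Otherwise, by reversing time and passing to the limit, we get a dissipative solution $\gamma:[0,T]\to\mathcal B$ with $V_i(\gamma(0))\le2c$ and $\gamma(T)\in A\times\{0\}$. Then $V_i>0$ along $\gamma$, and (9) gives $T\le2\lambda^2c$, which is false.

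Fix such a $k$, with $|g_k-G|\le2\eta$ on $\mathcal B$. Let $\tau(y)\le T$ be the first time at which $g_k(\gamma_k(y,\cdot))\ge c+3\eta$. By (10), a trajectory which meets the level $c+3\eta$ is not constant, so it crosses this level transversally. Hence, $\tau$ is continuous.

Let $H(y,t)$ be the $\mathbb R^N$-component of $\gamma_k(y,t\tau(y))$. Then

$$G(H(y,t))\ge G(y)-4\eta>0,\qquad G(H(y,1))\ge c+\eta.$$

In particular, $H$ takes values in $D$. Finally,

$$\|H(y,t)-y\|^2\le T\int_0^{\tau(y)}\|\dot\gamma_k\|^2\le3\lambda^2c\,\big(\delta_c(y)+5\eta\big).\qquad\square$$

**Lemma 3.3.** For every $c\ge0$, there is a retraction $\Pi_c:D\to D_c$ with

$$\|\Pi_c(y)-y\|\le7\lambda\sqrt{c\,\delta_c(y)}\le7\lambda c.\tag{11}$$

**Proof.** Let $\Pi_0$ be the identity. For $c>0$, write $\delta=\delta_c$, and put $b(y)=\|y\|+1/\delta(y)$ on $D\setminus D_c$. The sets

$$A_j=\{j-1\le b\le j+1\},\qquad j=0,1,2,\dots,$$

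are compact. Choose $\varepsilon_j>0$ smaller than both $\delta$ and $\lambda\sqrt{c\delta}$ on $A_j$.

For even $j$, let $H_j$ be given by Lemma 3.2 for $A_j$ and $\varepsilon_j$, and put

$$\Phi(y)=H_j\big(y,\,1-|b(y)-j|\big),\qquad y\in A_j.$$

Where $b$ is an odd integer, both definitions give $\Phi(y)=y$. So $\Phi:D\setminus D_c\to D$ is continuous, and

$$\delta(\Phi(y))\le2\delta(y),\qquad\|\Phi(y)-y\|\le3\lambda\sqrt{c\,\delta(y)}.$$

Moreover, $G\circ\Phi>c$ where $b$ is an even integer.

For odd $j$, decrease $\varepsilon_j$ so that $G\circ\Phi\ge c+2\varepsilon_j$ on the compact set $\{b=j\pm1\}$. Let $H_j$ be given by Lemma 3.2 for $\Phi(A_j)$ and $\varepsilon_j$. Take a continuous function $\chi_j:A_j\to[0,1]$, equal to $1$ where $G\circ\Phi\le c+\varepsilon_j$ and to $0$ where $G\circ\Phi\ge c+2\varepsilon_j$. Put

$$\Pi_c(y)=H_j(\Phi(y),\chi_j(y)),\qquad y\in A_j.$$

These definitions agree with $\Phi$ on the overlaps. If $\chi_j(y)=1$, then $G(\Pi_c(y))>c$. If not, then $G(\Pi_c(y))\ge G(\Phi(y))-\varepsilon_j>c$. The total displacement is at most $(3+2\sqrt2+1)\lambda\sqrt{c\,\delta(y)}$. This gives (11), and shows that $\Pi_c$ extends continuously by the identity on $D_c$. □

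**Proof of Theorem 3.1.** Assume (L). For $u\in\Sigma_0$ and $v\ge0$, write

$$[u,v]=(u,v)/\|(u,v)\|\in\Sigma,$$

so that $[u,v]=\iota(u/v)$ if $v>0$. Define

$$X_c=\iota(D_c)\cup U,\qquad0\le c<\infty,$$

$$X_\infty=\iota(\{G_\infty\ge1\})\cup U=\{[u,v]:u\in U,\ 0\le v\le G_\infty(u)\}.$$

For $c=0$, this is the set $X_0$ of Lemma 2.1. Let $J$ be the set of all $c\in[0,\infty]$ for which the inclusion $U\to X_c$ is simple.

If $\|y_i\|\to\infty$ and $y_i'-y_i$ is bounded, then $\iota(y_i')-\iota(y_i)\to0$. So, by (11), $\Pi_c$ extends by the identity on $U$ to a retraction $\hat\Pi_c:X_0\to X_c$. The set $X_\infty$ is a retract of a product of $U$ with a compact interval. Thus, every $X_c$ is a compact ANR.

By (P3), $0\notin J$. The projection $[u,v]\mapsto u$ of $X_\infty$ onto $U$ is an $\varepsilon$-equivalence for every $\varepsilon>0$. By (F4), it is simple, and so $\infty\in J$. We now show that membership in $J$ is locally constant.

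Let $c_i\to c<\infty$. We apply Proposition 4.2 to the sets $X_{c_i}$ and $X_c$. Its condition (a) follows from the continuity of $G$. For (b), compose $\hat\Pi_{c_i}$ with a fixed retraction of a neighborhood of $X_0$ onto $X_0$. The required convergence follows from the first bound in (11) at the points of $\iota(D_c)$, and from the second bound at the points of $U$.

Let now $c_i\to\infty$, with $c_i$ finite. The dilation $y\mapsto y/c_i$ extends to a homeomorphism of $\Sigma$ fixing $\Sigma_0$. It carries $X_{c_i}$ and $X_0$ onto

$$Y_i=\iota(D_{c_i}/c_i)\cup U,\qquad Y_i^0=\{(\xi,w)\in\Sigma:p(\xi,w/c_i)\ge0\}.$$

We apply Proposition 4.2 to the sets $Y_i$ and $X_\infty$. Condition (a) holds because $G(c_iy)/c_i\to G_\infty(y)$ locally uniformly.

To verify (b), put $U_e=\{u\in\Sigma_0:p(u,e)\ge0\}$. By (P1), for small $e\ge0$, there is an isotopy $\Theta_e$ of $\Sigma_0$ with $\Theta_0=\mathrm{id}$ and $\Theta_e(U)=U_e$. Conjugating a neighborhood retraction onto $U$ by $\Theta_e$, we obtain retractions $\kappa_e:U'\to U_e$. They are continuous in $e$ and defined on a fixed open neighborhood $U'$ of $U$. Put

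$$O=\{[u,v]:u\in U',\ 0\le v<1+\max\nolimits_UG_\infty\}.$$

For large $i$, the map $[u,v]\mapsto[\kappa_{v/c_i}(u),v]$ sends $O$ into $Y_i^0$ and fixes $O\cap Y_i^0$. Follow it by the retraction $Y_i^0\to Y_i$ induced by $y\mapsto\Pi_{c_i}(c_iy)/c_i$. By (11), the latter map moves $y$ by at most

$$7\lambda\sqrt{\max\big(1-G(c_iy)/c_i,\,0\big)}\le7\lambda.$$

Each of the two maps therefore preserves the convergence of a sequence to a point of $X_\infty$. Their composition satisfies (b).

Thus, $J$ is open and closed in $[0,\infty]$, contains $\infty$, and does not contain $0$. This is impossible, so (L) is false.

Consequently, for every $j$, there is a dissipative solution $x:[0,T]\to(1/j)B\setminus S$ with $T>j\operatorname{dist}(x(0),S)$. Rescaling time by $\sigma$ gives (C1). If $l$ is a Lipschitz constant of $V$ on $2B$, then

$$\int_0^T\|\dot x\|^2\le V(x(0))\le l\operatorname{dist}(x(0),S)<lT/j.$$

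So, at some time $t$, we have $-\dot x(t)\in\partial V(x(t))$ and $\|\dot x(t)\|^2<l/j$. This gives (C2). □

**Corollary 3.1.** Let $V$ be as in Theorem 3.1. For all $\sigma,\varepsilon>0$, there is a linear objective $\phi$ with $\|\nabla\phi\|<\varepsilon$ for which (1) has an equilibrium in $\varepsilon B\setminus S$.

**Proof.** Take $\phi(x)=-\sigma\langle v_j,x\rangle$, with $v_j$ as in (C2) and $j$ large. □

**Remark 3.1.** In the terminology of Ref. 9, the semialgebraic set $S$ has a Lipschitz aura but is not WDC. The obstruction concerns the uniform bound $m$ in (H1). Indeed, $Q$ has finitely many critical values, so it is a penalty with no infeasible critical point near $S$.

## 4. Appendix

We first state the results from topology that we use. An *$h$-cobordism* $(W;M,M')$ is a compact smooth manifold with corners whose boundary consists of $M$, $M'$, and a lateral part $\partial M\times[0,1]$, such that the inclusions of $M$ and $M'$ are homotopy equivalences. Its *torsion* is the Whitehead torsion of $M\to W$.

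A map between compact absolute neighborhood retracts (ANRs) is *simple* if its product with the identity of the Hilbert cube is homotopic to a homeomorphism. If two of the maps $g$, $g'$, $g'\circ g$ are simple, so is the third.

A map $g:Y\to X$ is an *$\varepsilon$-equivalence* if there are a map $g':X\to Y$ and homotopies $g\circ g'\simeq\mathrm{id}$ and $g'\circ g\simeq\mathrm{id}$ such that the tracks of the first homotopy, and the images under $g$ of the tracks of the second, have diameter less than $\varepsilon$.

**(F1)** Let $M$ be a compact connected smooth manifold of dimension at least $5$. Every element of $\operatorname{Wh}(\pi_1M)$ is the torsion of an $h$-cobordism $(W;M,M')$. There is an $h$-cobordism $W'$ on $M'$ such that $W\cup W'$ is diffeomorphic to $M\times[0,1]$, relative to $M$ and to the lateral boundary. Also, $\operatorname{Wh}(\mathbb Z/5)\neq0$. See Refs. 16 and 17. We use the standard versions relative to the boundary, in which all handles lie in the interior.

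**(F2)** If $(E;M,M')$ is an $h$-cobordism of dimension at least $5$, then $E\times\mathbb T$ is diffeomorphic to $M\times\mathbb T\times[0,1]$, compatibly with the given lateral product structure. This is the $s$-cobordism theorem (Ref. 17), since the torsion of $E\times\mathbb T$ vanishes by the product formula (Ref. 18).

**(F3)** A homotopy equivalence between compact connected polyhedra is simple if and only if its Whitehead torsion vanishes (Chapman, Ref. 19).

**(F4)** For each compact metric ANR $X$, there is $\varepsilon>0$ such that every $\varepsilon$-equivalence from a compact ANR to $X$ is simple. This is Ferry's approximation theorem for Hilbert cube manifolds (Ref. 20), combined with Edwards's theorem that the product of a compact ANR and the Hilbert cube is such a manifold (Ref. 21).

The next proposition is the only property of $\mathcal T$ used in Section 3.

**Proposition 4.1.** Let $g\in\mathcal T$, and put

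$$g_t(y,s)=t^{-2}\big[g(t^2y,\,t+t^2s)-g(0,t)\big].$$

The limit $a=\lim_{t\downarrow0}[g(0,t)-g(0,0)]/t$ exists. Every sequence $t_i\downarrow0$ has a subsequence along which $g_{t_i}(y,s)\to G(y)+as$ locally uniformly, where $G$ is Lipschitz and $\lim_{c\to\infty}G(cy)/c$ exists for every $y$.

**Proof.** The locally Lipschitz functions with this property form a vector space, which contains the $C^1$ functions. For any locally Lipschitz $g$, the Arzelà–Ascoli theorem gives a subsequence of $g_{t_i}$ with a Lipschitz limit $\bar g$. Put $G=\bar g(\cdot,0)$.

Let $g$ be convex. The slopes of $g(0,\cdot)$ over subintervals of $(0,2t)$ tend to $a$, so $\bar g(0,s)=as$. For each $y$, the function $s\mapsto\bar g(y,s)-as$ is convex and bounded, hence constant. The quotient $G(cy)/c$ is monotone and bounded.

Let $g$ be definable. By the monotonicity theorem (Ref. 11), a bounded definable function of one variable has one-sided limits. So $g_t\to\bar g$ as $t\downarrow0$, the function $G$ is definable, and $G(cy)/c$ converges. Likewise, the derivative of $g(0,\cdot)$ has a limit $a$ at $0^+$. With $t'=t+t^2s$, we have $t'/t\to1$, and the Lipschitz property gives

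$$g_t(y,s)=g_{t'}(y,0)+t^{-2}[g(0,t')-g(0,t)]+o(1)\to G(y)+as.$$

It remains to show that the property passes from $g$ to $g^+=\max(g,0)$. We may assume that $g(0,t_i)/t_i^2\to b\in[-\infty,\infty]$. If $b=\infty$, then either $g(0,0)>0$, or $g(0,0)=0$ and $a\ge0$; so $g^+$ has the same slope $a$ and the same limit as $g$. If $b=-\infty$, the slope and the limit for $g^+$ are zero. If $b$ is finite, then $g(0,0)=a=0$, and the limit for $g^+$ is $(G+b)^+-b^+$. □

The following consequence of (F4) is a form of the stability of simple homotopy type under limits; the idea is due to Ferry (see Ref. 22).

**Proposition 4.2.** Let $X$ and $Y_i$ be compact subsets of $\Sigma$ containing $U$, with $X$ an ANR. Assume that:

(a) every cluster point of a sequence $q_i\in Y_i$ belongs to $X$;

(b) there are an open neighborhood $O$ of $X$ in $\Sigma$ and, for large $i$, retractions $\pi_i:O\to Y_i$, such that $\pi_i(q_i)\to q$ whenever $q_i\to q\in X$.

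Then, for large $i$, the inclusion $U\to Y_i$ is simple if and only if $U\to X$ is.

**Proof.** By (b), $Y_i$ is an ANR. Let $\pi$ retract a neighborhood of $X$ onto $X$. By (a), this neighborhood contains $Y_i$ for large $i$.

For $q\in X$, apply $\pi$ to the short geodesic from $q$ to $\pi(\pi_i(q))$. For $q\in Y_i$, apply $\pi_i$ to the short geodesic from $q$ to $\pi_i(\pi(q))$. By (a), (b), and compactness, these geodesics and their images approach $X$, and their diameters tend to zero, uniformly in $q$. So, for any $\varepsilon>0$ and large $i$, the two homotopies are well defined and make $\pi:Y_i\to X$ an $\varepsilon$-equivalence. By (F4), this map is simple. It is the identity on $U$, and the conclusion follows. □

We close with a result in the opposite direction, valid in every dimension. The averaging step in its proof is taken from the theory of distance functions (Ref. 23).

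**Proposition 4.3.** Let a compact set $S$ have a penalty $V$ which satisfies (H1) and is $l$-Lipschitz on $S+RB$, with $l<\sqrt2\,m$. Then $\operatorname{dist}(\cdot,S)$ satisfies (H1) with the constant $2m^2/l^2-1$.

**Proof.** Let $x\notin S$, with $d_0=\operatorname{dist}(x,S)$ small. Along a dissipative solution in $(S+RB)\setminus S$, the speed is at least $m$, so $V$ decreases by at least $m$ times the length. Following such a solution from $x$ to $S$, we get $V(x)\ge md_0$. Following a dissipative solution for $-V$ over a length $d_0$, we reach a point $x'$ with $\|x'-x\|\le d_0$ and $V(x')\ge2md_0$.

Any $v\in\partial\operatorname{dist}(x,S)$ is a convex combination of vectors $(x-x_k)/d_0$, where the $x_k$ are points of $S$ nearest to $x$. Averaging the inequalities $\operatorname{dist}(x',S)^2\le\|x'-x_k\|^2$ gives

$$4m^2d_0^2\le l^2\operatorname{dist}(x',S)^2\le2l^2d_0^2\,(1+\|v\|).\qquad\square$$

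In particular, a semialgebraic set with such a penalty also has a semialgebraic penalty satisfying (H1). For the set defined by (5), every penalty satisfying (H1) therefore has $l\ge\sqrt2\,m$.

## References

1. Nistri, P., and Quincampoix, M., *On the Dynamics of a Differential Inclusion Built upon a Nonconvex Constrained Minimization Problem*, Journal of Optimization Theory and Applications, Vol. 124, pp. 659–672, 2005.
2. Forti, M., Nistri, P., and Quincampoix, M., *Generalized Neural Network for Nonsmooth Nonlinear Programming Problems*, IEEE Transactions on Circuits and Systems, I, Vol. 51, pp. 1741–1754, 2004.
3. Bolte, J., and Pauwels, E., *Conservative Set Valued Fields, Automatic Differentiation, Stochastic Gradient Methods and Deep Learning*, Mathematical Programming, Vol. 188, pp. 19–51, 2021.
4. Daniilidis, A., and Drusvyatskiy, D., *Pathological Subgradient Dynamics*, SIAM Journal on Optimization, Vol. 30, pp. 1327–1338, 2020.
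5. Cornet, B., and Czarnecki, M., *Existence of Generalized Equilibria*, Nonlinear Analysis, Vol. 44, pp. 555–574, 2001.
6. Bangert, V., *Sets with Positive Reach*, Archiv der Mathematik, Vol. 38, pp. 54–57, 1982.
7. Pokorný, D., and Zajíček, L., *Remarks on WDC Sets*, arXiv:1905.12709, 2019.
8. Pokorný, D., and Rataj, J., *Normal Cycles and Curvature Measures of Sets with D.C. Boundary*, Advances in Mathematics, Vol. 248, pp. 963–985, 2013.
9. Pokorný, D., Rataj, J., and Zajíček, L., *On the Structure of WDC Sets*, arXiv:1703.09520, 2017.
10. Parusiński, A., and Rainer, A., *Definable Lipschitz Selections for Affine-Set Valued Maps*, arXiv:2306.09155, 2023.
11. Van den Dries, L., *Tame Topology and O-Minimal Structures*, Cambridge University Press, Cambridge, UK, 1998.
12. Milnor, J., *Two Complexes Which Are Homeomorphic but Combinatorially Distinct*, Annals of Mathematics, Vol. 74, pp. 575–590, 1961.
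13. King, H., *Real Analytic Germs and Their Varieties at Isolated Singularities*, Inventiones Mathematicae, Vol. 37, pp. 193–199, 1976.
14. Koike, S., Loi, T. L., Paunescu, L., and Shiota, M., *Directional Properties of Sets Definable in O-Minimal Structures*, arXiv:1003.0244, 2010.
15. Aubin, J. P., and Cellina, A., *Differential Inclusions*, Springer Verlag, Berlin, Germany, 1984.
16. Milnor, J., *Whitehead Torsion*, Bulletin of the American Mathematical Society, Vol. 72, pp. 358–426, 1966.
17. Kervaire, M., *Le Théorème de Barden–Mazur–Stallings*, Commentarii Mathematici Helvetici, Vol. 40, pp. 31–42, 1965.
18. Kwun, K. W., and Szczarba, R. H., *Product and Sum Theorems for Whitehead Torsion*, Annals of Mathematics, Vol. 82, pp. 183–190, 1965.
19. Chapman, T. A., *Topological Invariance of Whitehead Torsion*, American Journal of Mathematics, Vol. 96, pp. 488–497, 1974.
20. Ferry, S., *The Homeomorphism Group of a Compact Hilbert Cube Manifold Is an ANR*, Annals of Mathematics, Vol. 106, pp. 101–119, 1977.
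21. Chapman, T. A., *Lectures on Hilbert Cube Manifolds*, American Mathematical Society, Providence, Rhode Island, 1976.
22. Ferry, S., *Limits of Polyhedra in Gromov–Hausdorff Space*, Topology, Vol. 37, pp. 1325–1338, 1998.
23. Chazal, F., Cohen-Steiner, D., and Lieutier, A., *A Sampling Theory for Compact Sets in Euclidean Space*, Discrete and Computational Geometry, Vol. 41, pp. 461–479, 2009.
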